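# The Price of Strategyproofness in One-dimensional Service Networks under Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users and capacitated servers lie on a line, and every user must be allocated a server. Move to Right (*MTR*) and the other policies studied by Panigrahy et al. can all be manipulated by a user who misreports its location. We determine how much of their performance survives if misreporting must never help, for any cost that increases with distance. We assume Poisson users, renewal servers whose spacings have all moments finite, a common capacity, and load $1-\varepsilon$ with $\varepsilon\to0$. Let $K$ be the asymptotic mean request distance of MTR. When requests can travel only to the right, the second moment of the request distance under any strategyproof policy is asymptotically at least $4/3$ times that of MTR. A polling policy attains this bound while keeping the mean of MTR. When requests can travel both ways, any strategyproof policy has asymptotic mean at least $K/2$ and second moment at least $K^2/(3\varepsilon)$. Random serial dictatorship attains both bounds. Thus, for strategic users, a second direction halves the best mean distance but raises the best second moment by an unbounded factor.

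## I. Introduction

In ride-hailing and roadside computing, users and servers are spread along a road, and the quality of service depends on the *request distance* between a user and its server. Panigrahy et al. [1] analyzed this distance by mapping the road to a queue. They showed that their Move to Right policy (MTR) has the same mean as Unidirectional Gale-Shapley matching (UGS), and observed that it is fairer, in the sense of having lower variance. They also showed numerically that bidirectional policies reduce the mean.

These policies take user locations as given. In practice a location is often a pin that the user places on a map, and under each policy of [1] a user can gain by moving the pin. We ask how far the guarantees of [1] can be extended to *strategyproof* policies, under which this never happens. We treat both scenarios of [1].

The first is a one-way street. Here strategyproofness need not increase the mean, but it does reduce fairness. A policy cannot give neighboring users nearly the same request distance, since each would then shift its report by that distance.

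The second is a two-way street, where the loss is much larger. Excess demand must be carried out of congested stretches, yet a user who is sent a short way in a predictable direction can cancel the displacement by misreporting. The excess must therefore be carried by long requests.

We assume Poisson users, renewal servers whose spacings have all moments finite, any common capacity $c$, and load $1-\varepsilon\to1$. Strategyproofness is meant in the stochastic dominance sense of Definition 1. We prove the following.

1. **Unidirectional policies** (Theorem 1). We find the least possible $q$-th moment of the request distance, asymptotically, for every $q\ge1$.
   - A strategyproof policy with the mean of MTR has at least $5/3$ times its variance.
   - One policy, Rotating Priority, attains all these bounds.
2. **Bidirectional policies** (Theorem 2, our main result). We find the least possible $q$-th moment, asymptotically, for $1\le q\le2$.
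   - No strategyproof policy beats half the mean of MTR.
   - Every strategyproof policy has second moment of order at least $\varepsilon^{-3}$, against $\varepsilon^{-2}$ for MTR.
   - Random serial dictatorship attains these bounds, including their constants.

Section II reviews earlier work and Section III sets up the model. Sections IV and V prove the lower bounds, Section VI compares the policies, and Section VII concludes. The matching upper bounds are proved in the Appendix.

## II. Related Work

*Matching on the line:* Stable matchings of Poisson processes were studied in [2], [3]. Exact unidirectional means appear in [1], and approximations to the bidirectional optimum in [4]. Serial dictatorship is the greedy online algorithm, which is within a constant factor of optimal for uniformly random points [5]. These works do not give lower bounds for strategyproof policies.

*Strategyproof assignment:* Our incentive notion is the usual one for random assignment [6]. Worst-case guarantees for truthful metric assignment are studied in [7] and, recently, in [8]. Ashlagi and Shi [9] use linear programming to design mechanisms for a continuum of agents. We know of no earlier sharp lower bound over all strategyproof policies in a random spatial model.

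*Queues and parking:* First-come-first-served minimizes the variance of waiting time [10]. Rotating Priority is continuous polling [11] applied to lottery numbers, and the uniform factor in its delay is the averaging phenomenon of [12]. What is new here is its optimality among strategyproof policies. The chi-square law of Section V also describes blocks in linear probing [13].

*Borrowed techniques:* We use Bertoin's theorem on Burgers turbulence [14], the envelope argument [15], and the exponential weights of differential privacy [16]. Our prices generalize the Takagi function, and Lemma 4 was suggested by Boros's inequality for that function [17].

## III. Technical Preliminaries

### A. User and server spatial distributions

The servers form a stationary renewal process $S$ on $\mathbb R$. Inter-server distances are positive, with mean $1/\mu$, variance $\sigma_X^2$, and all moments finite. Each server has capacity $c$, and we choose the unit of length so that $c\mu=1$.

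The users form an independent Poisson process $R$ of rate $\lambda=1-\varepsilon$ on $[0,\ell]$, and are numbered in random order. We treat $R$ and $S$ as counting measures. Put
$$\sigma^2=1+\mu\sigma_X^2,\qquad K=\frac{\sigma^2}{2\varepsilon}.$$

Extend $R$ to the whole line, and let $Z$ satisfy $Z(0)=0$ and $dZ=dR-c\,dS+\varepsilon\,dy$. We use two standard facts of renewal theory [18]. First, $Z(h\,\cdot)/(\sigma\sqrt h)$ converges to two-sided Brownian motion as $h\to\infty$ and $\varepsilon\to0$. Second,
$$\mathbb E\sup_{|y|\le h}|Z(y)|^j\le C_jh^{j/2}\qquad(h\ge1,\ j\ge1).\tag{1}$$

User $i$ is located at $r_i$, receives the server at $s_i$, and has request distance $D_i=|s_i-r_i|$. We write $\mathbb E[D^q]$ for $(\lambda\ell)^{-1}\mathbb E\sum_iD_i^q$ in the limit $\ell\to\infty$. Lower bounds hold for the lower limit and upper bounds for the upper limit. Terms $o(1)$ refer to $\varepsilon\to0$ and do not depend on the policy. The *bulk* is $[\varepsilon^{-3},\ell-\varepsilon^{-3}]$.

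### B. Allocation policies

A policy sees $S$, $\varepsilon$, $\ell$ and all reported locations, which lie in $[0,\ell]$. It allocates every user, possibly at random, within the capacities.

In the *bidirectional* scenario the distance from $x$ to a server $s$ is $d(x,s)=|s-x|$. In the *unidirectional* scenario it is $s-x$ for $s\ge x$ and $\infty$ otherwise, and each user is allocated to the right of its report.

Fix the servers and the reports of all users but one. Let $P_x$ be the law of that user's server $s$ when it reports $x$, and let $E_x$ be the corresponding expectation.

**Definition 1.** A policy is *strategyproof* if, in every such situation,
$$P_x\big(d(x,s)\le t\big)\ge P_{x'}\big(d(x,s)\le t\big)\qquad\text{for all }x,x'\in[0,\ell],\ t\ge0.\tag{2}$$

Equivalently, the true report minimizes the expectation of every nondecreasing function of distance. For deterministic policies this is ordinary truthfulness. Any lottery over truthful deterministic policies satisfies (2).

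We refer to the following policies.

- **MTR** [1]: users are taken from left to right, and each gets the first available server on its right.
- **UGS** [3]: servers are taken from left to right, and each takes the closest unallocated users on its left.
- **Random Serial Dictatorship (RSD):** users are taken in random order, and each gets the nearest available server on either side. This is strategyproof, since the set of servers offered to a user does not depend on its report.
- **Rotating Priority (RP):** each user receives an independent uniform mark on a circle of length one, which carries a pointer. The servers in $[0,\infty)$ are taken from left to right, each as $c$ slots. At a slot, the pointer advances until it meets the mark of an unallocated user reported to the left of the server. That user gets the slot. If a full turn finds nobody, the slot is left empty.

**Remark 1.** No policy of [1] is strategyproof. Take $c=1$ and users at $2$ and $3$. With servers at $4$ and $11$, the user at $3$ gains under MTR by reporting $1$, and the user at $2$ gains under UGS by reporting $3.5$. With servers at $1$ and $11$, the user at $3$ gains by reporting $1.5$ under both Gale-Shapley and optimal matching.

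From now on $P_x$ refers to a user added to $R$ at $x$, averaged over the numbering of the users. This family still satisfies (2). The Mecke formula gives, for functions $f$ that may also depend on $S$,
$$\mathbb E\sum_i f(r_i,s_i,R\setminus r_i)=\lambda\,\mathbb E\int_0^\ell E_xf(x,s,R)\,dx.\tag{3}$$

## IV. Unidirectional Allocation Policies

Under MTR the number of requests that cross $x$ is
$$N_x=\max_{0\le y\le x}(R-cS)(y,x].$$
Under any unidirectional policy at least $N_x$ requests cross $x$. Let $\zeta$ be exponential with mean one. We need two familiar heavy traffic facts, in which convergence is uniform over the bulk.

- **(H1)** $N_x/K\Rightarrow\zeta$, and each moment of $N_x/K$ is bounded uniformly over $x\in[0,\ell]$.
- **(H2)** For fixed $L$, $\sup_{|y-x|\le LK}|N_y-N_x|/K\to0$ in probability.

To see (H1), divide the range of $x-y$ at the points $2^iu/\varepsilon^2$, $i\ge0$. Then (1) gives $\mathbb P(N_x>u/\varepsilon)\le C_j'u^{-j/2}$ for $u\ge1$. The limit is the supremum of a Brownian motion with negative drift. For (H2), note that $|N_y-N_x|$ is at most the oscillation of the cumulative net input between $x$ and $y$, and apply (1).

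Under MTR a user added at $x$ gets the $\lceil(N_x+1)/c\rceil$-th server on its right. Hence MTR has mean asymptotic to $K$ and variance asymptotic to $K^2$.

**Theorem 1.** *In the model of Section III, fix $q\ge1$. Every strategyproof unidirectional policy satisfies*
$$\mathbb E[D^q]\ge(1-o(1))\,\frac{2^q\,\Gamma(q+1)}{q+1}\,K^q.$$
*RP is strategyproof and attains this bound up to a factor $1+o(1)$.*

**Corollary 1.** *Among strategyproof unidirectional policies with mean $(1+o(1))K$, the least variance is $(5/3+o(1))K^2$.*

**Lemma 1.** *RP is strategyproof, and its total request distance equals that of MTR on every input.*

*Proof.* Fix the marks and run RP without user $i$. The slots during which the pointer passes the mark of $i$ form a set that does not depend on the report of $i$. With $i$ present, the run is identical until $i$ is allocated. So $i$ gets the first of these slots to the right of its report, and the true report is best.

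A slot is left empty only when nobody is waiting. Exactly $N_x$ requests therefore cross each $x$, and the total distance is $\int N_x\,dx$. ∎

**Lemma 2.** *Let $\Delta\ge0$ have finite mean $m$, and suppose its distribution function satisfies $F(u+v)\le F(u)+F(v)$ for $u,v\ge0$. Then $\mathbb E\Delta^q\ge(2m)^q/(q+1)$ for $q>1$.*

*Proof.* Assume $m>0$, and let $H(t)=\int_0^tF=\mathbb E(t-\Delta)^+$. Integrating $F(t)\le F(u)+F(t-u)$ over $u\in[0,t]$ gives $tF(t)\le2H(t)$. So $H(t)/t^2$ is nonincreasing. Since $H(2m)\ge m$, we get $H(t)\ge t^2/(4m)$ for $t\le2m$. For such $t$,
$$\mathbb E(\Delta-t)^+=H(t)-t+m\ge\frac{(2m-t)^2}{4m}.$$
The right side is the corresponding value for the uniform law on $[0,2m]$. Integrate against $q(q-1)t^{q-2}\,dt$. ∎

*Proof of the lower bound in Theorem 1.* For $q=1$, use $\sum_iD_i\ge\int_0^\ell N_y\,dy$ and (H1).

Let $q>1$, and suppose the bound fails by a fixed factor along a sequence of policies with $\varepsilon\to0$ and $\ell\ge\varepsilon^{-4}$. Add a user at a uniform point $x\in[0,\ell]$, and let $D$ be its request distance. By (3), $\mathbb E(D/K)^q$ is bounded, so $D/K$ is uniformly integrable. Pass to a subsequence on which $(D/K,N_x/K)\Rightarrow(\Delta,\zeta)$. Let $w\ge0$ be bounded and Lipschitz.

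Counting the requests that cross each point gives
$$\sum_i\int_{r_i}^{s_i}w(N_y/K)\,dy\ge\int_0^\ell N_y\,w(N_y/K)\,dy.$$
Take expectations and divide by $\lambda\ell K$. One user changes $N_y$ by at most one. So (3), (H1), (H2) and uniform integrability yield $\mathbb E[w(\zeta)\Delta]\ge\mathbb E[w(\zeta)\zeta]$. Thus $\mathbb E[\Delta\mid\zeta]\ge\zeta$.

Next apply (2) to a user at $x+uK$ who considers reporting $x$. This gives
$$P_x\big(D\le(u+v)K\big)\le P_x(D\le uK)+P_{x+uK}(D\le vK),$$
where each $D$ is measured from the report. Multiply by $w(N_x/K)$ and average. By (H2), the weight in the last term may be replaced by $w(N_{x+uK}/K)$. Hence $t\mapsto\mathbb E[w(\zeta);\Delta\le t]$ is subadditive at continuity points, and by right continuity everywhere.

Since $w$ is arbitrary, the conditional distribution function of $\Delta$ given $\zeta$ is almost surely subadditive. Fatou's lemma and Lemma 2 now give
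$$\liminf\mathbb E(D/K)^q\ge\mathbb E\Delta^q\ge\frac{\mathbb E(2\zeta)^q}{q+1},$$
a contradiction. ∎

The moments of RP are computed in Appendix A.

## V. Bidirectional Allocation Policies

**Theorem 2.** *In the model of Section III, fix $1\le q\le2$. Every strategyproof bidirectional policy satisfies*
$$\mathbb E[D^q]\ge(1-o(1))\,\gamma_q\,\frac{\sigma^{2q}}{\varepsilon^{2q-1}},\qquad \gamma_q=\frac{\Gamma(q+\frac12)}{\sqrt\pi\,(q+1)(2q-1)}.$$
*RSD attains this bound up to a factor $1+o(1)$.*

Since $\gamma_1=1/4$ and $\gamma_2=1/12$, we obtain the following.

**Corollary 2.** *Among strategyproof bidirectional policies, the least mean is $(1+o(1))K/2$ and the least second moment is $(1+o(1))K^2/(3\varepsilon)$.*

The proof is by duality. We construct prices $p\ge0$ such that, on average over a user's location, strategyproofness forces its cost $D^q$ to be at least its price reduction $p(x)-p(s)$. We then make $p$ large on congested stretches, so that the capacities force a large total price reduction.

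Throughout this section put
$$k(g)=q\,(g/2)^{q-1},\qquad W(g)=\frac{g^{q+1}}{2^q(q+1)}=\frac12\iint_{0<a<b<g}k(b-a)\,da\,db.$$

### A. A reflection identity

Fix a family $(P_x)$ satisfying (2) and an interval $J=[\alpha,\beta]\subseteq[0,\ell]$. For $x\in J$, let $s'$ be whichever of $s,\alpha,\beta$ is nearest to $x$, and put $D'=|s'-x|$. The next lemma says that if $x$ is uniform on $J$, so is the mirror image of $s'$ in $x$.

**Lemma 3.** *For continuous $p$, $\ \int_JE_x\,p(2x-s')\,dx=\int_Jp(x)\,dx$.*

*Proof.* Let $\Pi$ be a primitive of $p$, and put
$$\Psi(x,s)=\Pi(x+D')+\Pi(x-D')-2\Pi(x).$$
Let $h$ be either $D'$ or $\Psi+2D'\max_J|p|$. For fixed $x$, $h$ is a nondecreasing function of $|s-x|$. By (2),
$$u(x):=E_xh(x,s)=\min_{x'\in J}E_{x'}h(x,s).$$
Now $h$ is Lipschitz in $x$, uniformly in $s$, and vanishes at $x=\alpha,\beta$. So $u$ is Lipschitz and vanishes at both endpoints.

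There are countably many servers. Hence, for all but countably many $x$, the function $y\mapsto E_xh(y,s)$ is differentiable at $x$. It touches $u$ from above there, so $u'(x)=E_x\partial_xh(x,s)$ almost everywhere. Integrating for both choices of $h$ gives $\int_JE_x\partial_x\Psi\,dx=0$.

For fixed $s$, the point $s'$ is locally constant in $x$ outside a finite set, and $\Psi=\Pi(s')+\Pi(2x-s')-2\Pi(x)$. Therefore $\partial_x\Psi=2p(2x-s')-2p(x)$. ∎

For $\alpha<a<b<\beta$ define
$$Q(a,b)=P_{(a+b)/2}(s\notin[a,b])=\min_xP_x(s\notin[a,b]),$$
where the second equality is (2). Thus $Q$ is nondecreasing in $a$ and nonincreasing in $b$.

By Lemma 3, $p(s')-p(x)$ has the same average as $p(x+D')+p(x-D')-2p(x)$. Also, $P_x(D'>t)$ equals $Q(x-t,x+t)$ when $t<\min(x-\alpha,\beta-x)$, and is zero otherwise. For Lipschitz $p$ it follows that
$$\int_JE_x\big[(D')^q+p(s')-p(x)\big]dx=\frac12\iint_{\alpha<a<b<\beta}Q(a,b)\big[k(b-a)+p'(b)-p'(a)\big]\,da\,db.\tag{4}$$

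### B. Prices from splitting trees

Cut $J$ into two intervals, cut each of these in two, and continue forever, making all but finitely many cuts at midpoints. The resulting intervals are the *nodes*. For a node $I$ with left and right children $I^-$ and $I^+$, define:

- $\kappa_I$, the average of $k(b-a)$ over $(a,b)\in I^-\times I^+$;
- $\psi_I$, the continuous tent function that vanishes outside $I$, is linear on each child, and whose slope drops by one at the cut.

The *price* of the tree is $p=\sum_I\kappa_I\psi_I\ge0$. The series converges uniformly. For $q>1$ so does the series of derivatives, because $\kappa_I\le k(|I|)$.

**Lemma 4.** *For every such tree and $1\le q\le2$,*
$$\int_JE_x\big[\,|s-x|^q+p(s)-p(x)\big]dx\ge0.$$

*Proof.* We have $|s-x|\ge D'$. Also $p(s)\ge p(s')$, because $p(\alpha)=p(\beta)=0$. So it suffices to show that the left side of (4) is nonnegative. That side is continuous in $q$, so assume $q>1$.

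Up to a null set, the rectangles $I^-\times I^+$ partition the triangle in (4). Fix a node $I$ with cut $z$, and let $(a,b)$ be uniform on $I^-\times I^+$. The bracket
$$G=k(b-a)+p'(b)-p'(a)$$
has mean zero. Indeed, the tents of ancestors of $I$ are linear on $I$, those of descendants have mean slope zero on each child, and $\kappa_I\psi_I$ contributes $-\kappa_I$. It remains to show that $\operatorname{Cov}(Q,G)\ge0$.

Write $G=e(a,b)+f_+(b)-f_-(a)$, where
$$e=k(b-a)-k(z-a)-k(b-z),\qquad f_+=p'(b)+k(b-z),\qquad f_-=p'(a)-k(z-a).$$
Since $q\le2$, $k$ is concave. So $e$, like $Q$, is nondecreasing in $a$ and nonincreasing in $b$. The Harris inequality for independent variables gives $\operatorname{Cov}(Q,e)\ge0$.

The functions $\psi_H'$, for nodes $H\subseteq I^+$, form an orthogonal (Haar) basis of the mean-zero functions in $L^2(I^+)$. The coefficient of a function at $H$ is its average on $H^-$ minus its average on $H^+$. For $Q(a,\cdot)$ these coefficients are nonnegative, by monotonicity. For $f_+$ the coefficient is the average over $(b_1,b_2)\in H^-\times H^+$ of
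$$k(b_2-b_1)+k(b_1-z)-k(b_2-z).$$
This is nonnegative, since $k$ is concave with $k(0)=0$ and hence subadditive. Parseval's identity gives $\operatorname{Cov}(Q,f_+)\ge0$.

On $I^-$, the coefficients of $f_-$ are averages of $k(a_2-a_1)+k(z-a_2)-k(z-a_1)\ge0$, while those of $Q(\cdot,b)$ are nonpositive. Hence $\operatorname{Cov}(Q,f_-)\le0$. ∎

Now divide a window $[0,T]$ into cells of length $\delta$. A *forest* $\mathcal F$ partitions the window at grid points into root intervals, and then cuts each root recursively at grid points down to the cells. There are finitely many forests.

Let $p_{\mathcal F}$ be the sum of $\kappa_I\psi_I$ over these finitely many cuts. It is linear on each cell. Let $p_0$ be the corresponding sum for repeated halving of all the cells. It does not depend on $\mathcal F$, and $\int p_0=O(T\delta^q)$. Adding Lemma 4 over the roots, and using that prices are nonnegative, gives
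$$\int_0^TE_x\big[\,|s-x|^q+p(s)-p(x)\big]dx\ge0\tag{5}$$
whenever $p$ is a convex combination of the functions $p_0+p_{\mathcal F}$.

For a node $I=[a,b]$ of $\mathcal F$, the mean-zero calculation in Lemma 4 also gives
$$\int_Ip_{\mathcal F}'(y)\Big(\frac{a+b}2-y\Big)dy=\frac12\iint_{a<y<y'<b}\big[p_{\mathcal F}'(y)-p_{\mathcal F}'(y')\big]dy\,dy'=W(|I|)-\frac{|I|}{\delta}W(\delta).\tag{6}$$
The last term accounts for pairs in the same cell, where the integrand is zero.

### C. The value of the prices in the Brownian limit

Let $B$ be two-sided standard Brownian motion, and put
$$V_t(y)=\frac{ty^2}2+\int_0^yB(u)\,du,\qquad V=V_1.$$
A *face* of $V_t$ is a maximal open interval on which its greatest convex minorant is linear. Let $g_t(y)$ be the length of the face containing $y$.

We use the following theorem of Bertoin [14]. *Let $a(v)$ be the largest minimizer of $V(y)-vy$ over $y\ge0$. Then $(a(v)-a(0))_{v\ge0}$ has the law of the first passage process of $B(y)+y$.* That process is a subordinator with no drift, mean one, and Lévy density $(2\pi g^3)^{-1/2}e^{-g/2}$.

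The faces of $V$ are stationary, and far to the right they are the jumps of $a$. By the law of large numbers, $g_1(y)$ has the size-biased density $(2\pi g)^{-1/2}e^{-g/2}$. This is the chi-square law with one degree of freedom. By Brownian scaling, $g_t(y)$ has the law of $g_1(y)/t^2$. Hence
$$\frac{\mathbb E\,g_t(y)^q}{2^q(q+1)}=(2q-1)\,\gamma_q\,t^{-2q}.\tag{7}$$

**Lemma 5.** $\displaystyle\liminf_{T\to\infty}\ \liminf_{\delta\to0}\ \frac1T\,\mathbb E\max_{\mathcal F}\int_0^Tp_{\mathcal F}'\,V'\,dy\ge\gamma_q.$

*Proof.* Take the lower convex hull of the points $(y,V_t(y))$ with $y$ on the grid. Let $\mathcal P_t$ be the partition of $[0,T]$ at its vertices. Increasing $t$ adds a strictly convex function, so $\mathcal P_t$ refines as $t$ grows and eventually consists of the cells. Choose a forest $\mathcal F$ whose roots are $\mathcal P_1$ and whose nodes include every member of every $\mathcal P_t$, $t\ge1$.

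At a grid point $y\in[a,b]\in\mathcal P_t$, the height of $V_t$ above the hull decreases in $t$ at rate $(y-a)(b-y)/2$. So the height of $V$ above its hull at each grid point is
$$\int_1^\infty\sum_{[a,b]\in\mathcal P_t}\tfrac12\big((y-a)(b-y)\big)^+\,dt.$$
The integral $\int p_{\mathcal F}'V'$ depends only on the grid values of $V$. The hull contributes nothing to it, since the hull is linear on each root and $p_{\mathcal F}$ vanishes at root endpoints. By (6),
$$\int_0^Tp_{\mathcal F}'V'\,dy=\int_1^\infty\!\!\int_0^T\frac{|I_t(y)|^q-\delta^q}{2^q(q+1)}\,dy\,dt,$$
where $I_t(y)$ is the member of $\mathcal P_t$ containing $y$. The integrand is nonnegative.

Fix $\eta>0$. If a face $(a,b)$ of $V_{t+\eta}$ lies in $(0,T)$, then $V_t$ is strictly above its chord on $(a,b)$. So any compact subinterval of $(a,b)$ contains no vertex of $\mathcal P_t$ once $\delta$ is small. Thus $\liminf_{\delta\to0}|I_t(y)|\ge g_{t+\eta}(y)$ whenever the face of $y$ lies in $(0,T)$.

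Apply Fatou's lemma as $\delta\to0$ and again as $T\to\infty$. By stationarity and (7), the limit in the lemma is at least $\int_1^\infty(2q-1)\gamma_q(t+\eta)^{-2q}dt$. Let $\eta\to0$. ∎

### D. Proof of the lower bound in Theorem 2

Measure length in units of $\Lambda=\sigma^2/\varepsilon^2$, and put
$$\xi=\frac{\varepsilon}{\sigma^2}(R-cS).$$
Then $\mathbb E\,\xi(dy)=-dy$, and the process $-\xi(0,y]$ converges in law to $V'(y)$.

Fix $T$ and $\delta$; constants below may depend on them. Consider any window of length $T$ within the range of the users, and translate it to $[0,T]$. Let $Y_{\mathcal F}=\int p_{\mathcal F}\,d\xi$. By integration by parts and (1),
$$\mathbb E\max_{\mathcal F}Y_{\mathcal F}\longrightarrow\mathbb E\max_{\mathcal F}\int_0^Tp_{\mathcal F}'V'\,dy.\tag{8}$$

We cannot simply use the best forest, because the price in (5) must not depend on the user's own location. Instead set
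$$p_R=p_0+\sum_{\mathcal F}\pi_{\mathcal F}\,p_{\mathcal F},\qquad \pi_{\mathcal F}\propto\exp(\varepsilon^{-1/4}Y_{\mathcal F}),\qquad\sum_{\mathcal F}\pi_{\mathcal F}=1.$$
Then $\sum\pi_{\mathcal F}Y_{\mathcal F}\ge\max Y_{\mathcal F}-C\varepsilon^{1/4}$. Deleting one user changes each $Y_{\mathcal F}$ by $O(\varepsilon)$, and so each $\pi_{\mathcal F}$ by $O(\varepsilon^{3/4})$. Hence $p_R-p_{R\setminus r_i}$ has Lipschitz constant at most $C\varepsilon^{3/4}$.

Let $\sum'$ run over users in the window, and put $\mathcal D=(\varepsilon/\sigma^2)\,\mathbb E\sum'D_i^q$. By (3) and (5),
$$\mathbb E{\sum}'\big[D_i^q+p_{R\setminus r_i}(s_i)-p_{R\setminus r_i}(r_i)\big]\ge0.$$
Since $p_R\ge0$, the capacities give $\sum'p_R(s_i)\le c\int p_R\,dS$. Combining these facts,
$$\mathcal D+C\varepsilon^{3/4}\,\frac{\varepsilon}{\sigma^2}\,\mathbb E{\sum}'D_i\ \ge\ \mathbb E\int p_R\,d\xi\ \ge\ \mathbb E\max_{\mathcal F}Y_{\mathcal F}-C\varepsilon^{1/4}-\int p_0\,dy.\tag{9}$$

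For $1\le q\le2$ we have $D_i\le\varepsilon^{1/2}+\varepsilon^{-1/2}D_i^q$. The window contains $\lambda\Lambda T$ users on average. So the second term in (9) is at most $C\varepsilon^{1/4}(T+\mathcal D)$. The right side of (9) does not depend on the policy or on the position of the window.

Given $\eta>0$, use Lemma 5 to choose $T$ large and then $\delta$ small. By (8) and (9), for all small $\varepsilon$ every window has $\mathcal D\ge(\gamma_q-\eta)T$. Sum over $\lfloor\ell/(\Lambda T)\rfloor$ disjoint windows and return to the original unit of length. This gives
$$\mathbb E[D^q]\ge(\gamma_q-\eta)\,\varepsilon\Lambda^q=(\gamma_q-\eta)\,\sigma^{2q}\varepsilon^{1-2q}.\qquad∎$$

The matching bound for RSD is proved in Appendix B.

## VI. Comparison of Allocation Policies

The table gives leading terms for Poisson servers with $c=\mu=1$, where $K=1/\varepsilon$. The UGS row consists of the moments of the M/M/1 busy period; see [1], [3].

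| Policy | Scenario | Strategyproof | $\mathbb E[D]$ | $\mathbb E[D^2]$ |
|---|---|---|---|---|
| MTR | unidirectional | no | $1/\varepsilon$ | $2/\varepsilon^2$ |
| UGS | unidirectional | no | $1/\varepsilon$ | $2/\varepsilon^3$ |
| RP | unidirectional | yes | $1/\varepsilon$ | $8/(3\varepsilon^2)$ |
| RSD | bidirectional | yes | $1/(2\varepsilon)$ | $1/(3\varepsilon^3)$ |

No strategyproof policy improves an entry of the last two rows in its scenario. On a one-way street, the fairness of MTR survives up to a constant. On a two-way street, every strategyproof policy has a second moment of at least the order of that of UGS.

**Remark 2.** Running RP on a two-way street does not avoid Theorem 2. It is no longer strategyproof there, because a user may prefer a server just to its left and can obtain it by misreporting.

## VII. Conclusion

For Poisson users and renewal servers in heavy traffic, we found the best mean and second moment of the request distance that strategyproof policies can achieve in both scenarios of [1]. Three cases remain open: exact optima at a fixed load, bidirectional moments of order above two, and the weaker requirement that the true report only minimize expected distance. Our lower bounds do not cover that weaker requirement.

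## Appendix

### A. Moments of Rotating Priority

Let $\theta_x$ be the total travel of the pointer after the servers in $[0,x]$ have been processed. Let $y(\theta)$ be the location of the server at which the travel reaches $\theta$, with $y(\theta)=0$ for $\theta\le0$. For $x\le\ell$ and $v\ge0$ put
$$A_x(v)=x-y(\theta_x-v),\qquad m_x=\int_0^1A_x(v)\,dv.$$

*1) The unexplored region.* A user whose mark is $v\in(0,1)$ behind the pointer is waiting at $x$ exactly when it lies in $(x-A_x(v),x]$. This region of locations and marks has area $m_x$, and the pointer has not yet explored it.

The marked users form a Poisson process, which RP uncovers sequentially. By the strong Markov property [19], given $S$ and the past of the pointer, the users in the unexplored region are Poisson of rate $\lambda$. This has three consequences.

- Conditionally, $N_x$ is Poisson with mean $\lambda m_x$. Hence $\mathbb E(\lambda m_x)^j\le\mathbb EN_x^j$ and $\mathbb E(N_x-\lambda m_x)^2=O(K)$, so $m_x$ satisfies (H1).
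- The area $m_x$ grows at rate one, and each slot removes an independent exponential amount of mean $1/\lambda$, truncated to the area present. So $m_x$ is the reflection of a process with drift $-\varepsilon/\lambda$. It satisfies (H2) by the law of large numbers.
- The expected sum of $q(x-r_i)^{q-1}$ over users waiting at $x$ is $\lambda\,\mathbb E\int_0^1A_x(v)^q\,dv$.

Integrating the last sum over all $x\ge0$ gives $\sum_iD_i^q$.

*2) Uniform integrability.* Let $C_x=\sup_{v<1}A_x(v)$, and suppose $C_x>2t$. The pointer then travels amounts $a$ and $b$ over $(x-2t,x-t]$ and $(x-t,x]$ with $a+b<1$. Therefore
$$m_{x-t}+m_x\ge(1-a)t+(1-b)t>t.$$
By (H1), all moments of $C_x/K$ are bounded.

The users still waiting at $\ell$ have travelled at most $C_\ell$, and are allocated within the next $N_\ell$ servers. So the range $x>\ell$ contributes an expected amount that is bounded in $\ell$. It remains to show, in the bulk, that
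$$\int_0^1\big(A_x(v)/K\big)^q\,dv\ \Rightarrow\ \frac{(2\zeta)^q}{q+1}.\tag{10}$$

*3) The limiting profile.* By Skorokhod representation, we may assume along any sequence that $m_x/K\to\zeta$ and that (H2) holds for $m$ almost surely, for every $L$. Put
$$M(v)=\int_0^1A_x(v+u)\,du-A_x(v).$$
This is the unexplored area at the moment the pointer was at $\theta_x-v$. It therefore lies between $m_y$ and $m_{y-}$, where $y=x-A_x(v)$.

Since $A_x$ is nondecreasing,
$$A_x(\tfrac12)\le2m_x,\qquad A_x(v+\tfrac12)\le A_x(v)+2M(v).$$
By induction in steps of $1/2$, $A_x(v)/K$ stays bounded and $M(v)/K\to\zeta$ for each $v$. By Helly's theorem, every subsequence of $A_x/K$ has a further subsequence with a pointwise limit $A$. This limit satisfies
$$A(v)=\int_0^1A(v+u)\,du-\zeta,\qquad\int_0^1A=\zeta.$$

Thus $A(0)=0$ and $A'(v)=A(v+1)-A(v)\in[0,4\zeta]$. Iterating gives $A'(v)=\mathbb EA'(v+U_1+\dots+U_n)$, where the expectation is over independent uniform $U_i\in[0,1]$. Any two fixed translates of this sum have total variation distance tending to zero. So the bounded function $A'$ is constant, and $A(v)=2\zeta v$. This proves (10) and completes Theorem 1. ∎

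### B. Moments of Random Serial Dictatorship

Give the users independent uniform times in $[0,\lambda]$ and process them in that order. They then form a unit-rate Poisson process in space and time. Call a server *free* if it has spare capacity, and let $d_\tau(x)$ be the distance from $x$ to the nearest free server at time $\tau$. Then
$$\mathbb E\sum_iD_i^q=\int_0^\lambda\!\!\int_0^\ell\mathbb E\,d_\tau(x)^q\,dx\,d\tau.\tag{11}$$
The state at time $\tau$ has the law of the final state at load $\tau$. It is therefore enough to study the final state at load $1-\varepsilon$.

*1) A tail bound.* Let $a<x<b$ be consecutive free servers. Both have been free throughout, so the servers between them were filled by users between them. Hence $R(a,b)\ge cS(a,b)$.

If $b-a\in[h,2h]$, then $Z$ oscillates by at least $\varepsilon h$ on $[x-2h,x+2h]$. Apply (1) with $j=6$ and sum over dyadic ranges. For all $x$ and $\varepsilon$ this gives
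$$\mathbb P(b-a>u\Lambda)\le Cu^{-3}\qquad(u\ge1).\tag{12}$$
In particular, $(d_\lambda(x)/\Lambda)^q$ is uniformly integrable for $q\le2$. Also $\mathbb E\,d_\tau(x)\le C(1-\tau)^{-2}$, so the expected total request distance of the users in any interval is $O(1/\varepsilon)$ per unit length.

*2) A decomposition.* Move a bulk point $x$ to the origin, and measure length in units of $\Lambda$. Define $V^\varepsilon$ by $(V^\varepsilon)''=-\xi$, with value and slope zero at the origin. Then $V^\varepsilon\Rightarrow V$ locally uniformly.

Fix $L\ge1$, and let $\phi(y;r,s)=(y-s)^+-(y-r)^+$. Write $s_\tau(r)$ for the free server nearest to $r$ just before time $\tau$. Put
$$\Phi(y)=\frac{\varepsilon}{\sigma^2}\sum_{|r_i|\le2L}\phi(y;r_i,s_i),\qquad\bar\Phi(y)=\frac1\varepsilon\int_0^\lambda\!\!\int_{-2L}^{2L}\phi(y;r,s_\tau(r))\,dr\,d\tau.$$
Here $\bar\Phi$ is the compensator of $\Phi$, and $|\partial_y\phi|$ is the indicator of the interval between $r$ and $s$. The isometry for compensated Poisson integrals and step 1 give
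$$\mathbb E\int(\Phi'-\bar\Phi')^2\,dy=\frac{\varepsilon^2}{\sigma^4}\,\mathbb E\sum_{|r_i|\le2L}D_i=O(L\varepsilon).$$
So the oscillation $\omega$ of $\Phi-\bar\Phi$ on $[-2L,2L]$ tends to zero in probability.

By (12), with probability $1-O(L^{-3})$ there are servers $a\in(-2L,-L)$ and $b\in(L,2L)$ that are free at the end. No request crosses $a$ or $b$. On this event the following hold on $[a,b]$.

- *$V^\varepsilon-\Phi$ is convex and piecewise linear, with corners only at free servers.* Indeed, its second derivative on $(a,b)$ is $\varepsilon/\sigma^2$ times the unused capacity.
- *$\bar\Phi$ attains its minimum at every server that is free at the end.* At any time $\tau$, points $r<a$ contribute a constant in $y$, and points $r>b$ contribute zero. A gap $(a',b')\subseteq[a,b]$ between consecutive free servers contributes $\frac12((y-a')(b'-y))^+$ to the inner integral. This is nonnegative and vanishes at every server that remains free.

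*3) Location of the free servers.* Fix a slope $v$. By the first property, some free server $y_1$ minimizes $V^\varepsilon(y)-\Phi(y)-vy$ on $[a,b]$. By the second,
$$V^\varepsilon(y_1)-vy_1\le\min_{[a,b]}\big(V^\varepsilon(y)-vy\big)+\omega.$$

Pass to a Skorokhod representation in which $V^\varepsilon\to V$ and $\omega\to0$ almost surely. If $y_0\in(-L,L)$ is the unique minimizer of $V(y)-vy$, the inequality shows that on the event above there is a free server within $o(1)$ of $y_0$.

Let $\mathcal E$ be the complement of the faces of $V$. Such unique minimizers are dense in $\mathcal E$, because the minimizer is monotone in $v$ and unique for all but countably many $v$. Let $L\to\infty$ and use uniform integrability. In the original units, uniformly over the bulk,
$$\limsup_{\varepsilon\to0}\ \mathbb E\big(d_\lambda(x)/\Lambda\big)^q\le\mathbb E\operatorname{dist}(0,\mathcal E)^q=\frac{\mathbb E\,g_1(0)^q}{2^q(q+1)}=(2q-1)\gamma_q.$$
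The first equality holds because, by stationarity, the origin is uniform in its face. The second is (7).

Insert this into (11) with $u=1-\tau$. Points outside the bulk, and values of $u$ bounded away from zero, are controlled by (12). We obtain
$$\mathbb E[D^q]\le(1+o(1))\,(2q-1)\gamma_q\,\sigma^{2q}\int_\varepsilon^1u^{-2q}\,du=(1+o(1))\,\gamma_q\,\sigma^{2q}\varepsilon^{1-2q}.$$
This completes Theorem 2. ∎
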